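# Rounding the Cut Relaxation of a Directed Network Design Problem with Large Uniform Demands

Claude

*Autonomous unpublished manuscript*

## Abstract

Melkonian and Tardos gave a 2-approximation algorithm for directed network design with crossing supermodular demands. We improve this factor for uniform demands when arcs may be bought more than once, that is, for the minimum cost $k$-arc-connected spanning multi-subgraph problem. For arbitrary nonnegative costs on an $n$-vertex digraph, our deterministic polynomial time algorithm finds a solution of cost at most $1+O(\log n/\sqrt{k})$ times the optimum of the cut relaxation. The factor tends to 1 when $k/\log^2 n\to\infty$. The best factor in the literature known to us is $2-\varepsilon$, for a very small constant $\varepsilon$. We obtain no improvement for small $k$, for general crossing supermodular demands, or when each arc can be bought only once.

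The factor 2 arises because an arc needed by two rooted subproblems may be paid for twice. We show that a highly connected digraph can be shortcut, with little loss of connectivity, so that the expensive arcs needed by both subproblems have few distinct endpoints. A basic solution uses few such arcs, and rounding them up is cheap.

**Keywords:** Directed network design; Arc-connectivity; Approximation algorithms; Splitting off; Basic solutions.

## 1 Introduction

Let $G=(V,E)$ be a digraph with $n\ge 2$ vertices and nonnegative rational arc costs. Write $\delta^+(S)$ and $\delta^-(S)$ for the sets of arcs leaving and entering $S$, and $x(F)$ for $\sum_{e\in F}x_e$. Given a positive integer $k$, we study the integer program

$$\text{minimize}\ \sum_{e\in E}c_ex_e \tag{1}$$

subject to

$$\begin{aligned} x(\delta^+(S))&\ge k, &&\text{for each } \emptyset\ne S\subsetneq V,\\ x_e&\in\mathbb Z_{\ge0}, &&\text{for each } e\in E.\end{aligned}$$

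We assume that $G$ is strongly connected. The *cut relaxation* allows any real $x\ge 0$, and we denote its optimum by $L$.

Melkonian and Tardos [15] considered the version with variables in $\{0,1\}$ and with $k$ replaced by any crossing supermodular function. Their 2-approximation builds on Frederickson and JáJá [2] and on Khuller and Vishkin [10]. It separates the constraints according to a root vertex and solves the two resulting problems exactly by a theorem of Frank [1]. The same argument solves (1) at cost at most $2L$. They also showed that every basic solution has a variable of value at least $1/4$. Gabow [3] raised this to $1/3$ and proved that value tight.

Improvements on the factor 2 have been hard to obtain for arbitrary costs. Hajiaghayi and Yun [5] recently achieved cost $(2-\varepsilon)L$ for $k=1$, with $\varepsilon=2^{-3\cdot10^{11}}$. Taking $k$ copies of their solution gives the same factor for (1). Laekhanukit, Oveis Gharan and Singh [11] showed that for $k=1$ the integrality gap can approach $3/2$. They also obtained a factor $1+1/k$ for unit costs.

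The undirected analogue of (1) is much better understood. Karger's random sampling [8] gives the factor $1+O(\sqrt{\log n/k})$ for $k\ge\log n$. Karlin, Klein, Oveis Gharan and Zhang [9] obtained $1+O(1/\sqrt k)$, and Hershkowitz, Klein and Zenklusen [6] obtained $1+O(1/k)$. These proofs use properties of undirected cuts that digraphs lack. For instance, a digraph can have exponentially many minimum cuts.

We prove two main results. The first is a structural property of highly connected digraphs (Theorem 2). The second is its algorithmic consequence (Theorem 3): a solution of (1) of cost at most

$$\left(1+O\!\left(\frac{\log n}{\sqrt k}\right)\right)L$$

can be found in deterministic polynomial time. This improves on the factors of [15] and [5] for problem (1) once $k$ exceeds a sufficiently large constant times $\log^2 n$. The proof needs both the uniform demand and the freedom to buy several copies of an arc.

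We use several known tools: the two rooted subproblems of [2, 10, 15], uncrossing [7, 15], Mader's construction of highly connected digraphs [13, 14], and a filtering step in the manner of Lin and Vitter [12]. The new ingredient is a shortcutting procedure whose effect on all cuts is controlled by one counter per vertex.

Section 2 gives a rounding algorithm for graphs in which the arcs common to the two subproblems have a special form. Section 3 shows how to reach this form. Section 4 combines the two, and Section 5 lists the questions that remain.

## 2 The Rounding Algorithm for Anchored Graphs

Let $H=(V,A)$ be a digraph with nonnegative costs, possibly with parallel arcs and loops. Fix a root $r$ and two subsets $A^+,A^-\subseteq A$. Consider the linear program

$$\text{minimize}\ \sum_{e\in A}c_ey_e \tag{2}$$

subject to

$$\begin{aligned} y(\delta^+(S)\cap A^+)&\ge k, &&\text{for each } \emptyset\ne S\subseteq V\setminus\{r\},\\ y(\delta^-(S)\cap A^-)&\ge k, &&\text{for each } \emptyset\ne S\subseteq V\setminus\{r\},\\ y_e&\ge0, &&\text{for each } e\in A.\end{aligned}$$

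Every integer solution of (2) is $k$-arc-connected. When $A^+=A^-=A$, program (2) is the cut relaxation. Its constraints can be separated by minimum cut computations, so an optimal basic solution can be found in polynomial time [4].

Call the arcs of $A^+\cap A^-$ *shared*. Given vertex prices $\pi:V\to\mathbb R_{\ge0}$, call an arc $uv$ *anchored* if its cost is at most $\min(\pi_u,\pi_v)$.

**Lemma 1** *Let $y$ be a basic solution of (2) and let $W\subseteq V$. At most $4|W|$ shared arcs with both ends in $W$ have $y_e>0$.*

**Proof:** Restrict all constraint rows to the support of $y$. If two intersecting sets are tight in the first group of constraints, then by submodularity their union and intersection are tight as well, and the rows of the two pairs have the same sum. The standard uncrossing argument [7] therefore gives a laminar family whose rows span all tight rows of the first group. The second group has such a family too.

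Let $F$ be the set of arcs in the statement. Since $y$ is basic, the rows of the two families, restricted to $F$, span $\mathbb R^F$. Within each group, the restricted row of $S$ depends only on $S\cap W$, and it is zero if $S\cap W=\emptyset$. These intersections form a laminar family on $W$, which has at most $2|W|$ nonempty members. Hence $|F|\le4|W|$. □

We use Frank's theorem [1] in the following form. Let $p$ be an integer-valued function on the nonempty subsets of $V\setminus\{r\}$ such that $p(S)+p(T)\le p(S\cap T)+p(S\cup T)$ whenever $S\cap T\neq\emptyset$. Then, in any digraph on $V$, the polyhedron $\{x\ge0: x(\delta^+(S))\ge p(S)\text{ for all such }S\}$ has integer vertices. Reversing the arcs gives the same statement for $\delta^-$.

**Algorithm 1** *Anchored Rounding*

1. *Find an optimal basic solution $y$ of (2).*
2. *Buy $\lceil y_e\rceil$ copies of every shared arc $e$.*
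3. *Satisfy the first group of constraints by adding copies of arcs in $A^+\setminus A^-$ at minimum cost.*
4. *Satisfy the second group by adding copies of arcs in $A^-\setminus A^+$ at minimum cost.*

**Theorem 1** *Suppose that (2) is feasible and that every shared arc is anchored by $\pi$. Then Algorithm 1 finds, in polynomial time, an integer solution whose cost exceeds the optimum of (2) by at most $4\pi(V)$.*

**Proof:** Let $F$ be the set of shared arcs with $y_e>0$. An arc of $F$ with cost greater than $t$ has both ends in $\{v:\pi_v>t\}$. By Lemma 1, the extra cost of rounding up in Step 2 is at most

$$\sum_{e\in F}c_e=\int_0^\infty|\{e\in F:c_e>t\}|\,dt\le4\int_0^\infty|\{v:\pi_v>t\}|\,dt=4\pi(V).$$

The requirement in Step 3 is $k$ minus the cut function of the arcs bought in Step 2, so Frank's theorem applies to it. The restriction of $y$ to $A^+\setminus A^-$ covers this requirement. Thus Step 3 can be solved by linear programming and costs no more than that restriction. Step 4 is symmetric. The three steps use disjoint arc sets, and the bound follows. □

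## 3 The Structural Property of Highly Connected Digraphs

Theorem 1 is useful when small prices anchor all shared arcs. In this section we show how to create that situation.

A *trail* is a directed walk that repeats no arc. It may repeat vertices. A *shortcut* of a digraph $D$ is obtained by partitioning the arcs of $D$ into trails and replacing each trail by one arc with the same ends and the same total cost.

**Theorem 2** *Let $D$ be a $K$-arc-connected digraph on $V$ with $m$ arcs (parallel arcs allowed) and nonnegative costs of total $C$. Let $g>0$ be rational and let $R>8\ln m$ be an integer. In polynomial time one can find a shortcut $H$ of $D$, a root $r$, arc sets $A^+,A^-$ of $H$, and prices $\pi$ such that*

- *every nonempty $S\subseteq V\setminus\{r\}$ is left by at least $K-36gR$ arcs of $A^+$ and entered by at least $K-36gR$ arcs of $A^-$;*
- *every shared arc is anchored;*
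- *$\pi(V)\le128RC/g$.*

The **proof** takes up the remainder of the section. Its plan is as follows.

- We keep the arcs of the current shortcut partitioned into trails. Connectivity is certified by one counter for each vertex.
- The first and last arcs of a trail are needed in only one group of constraints, so they do not have to be anchored.
- We compress subtrails in a way that lowers only the counters of their inner vertices. Each such counter drops by at most a constant, however often the vertex occurs.
- In each round we extend unanchored arcs along their trails until they merge with other arcs or reach a small set of vertices, whose prices we raise. Each vertex is passed only a few times, and a constant fraction of the troublesome arcs disappears.

We begin with the counters. Identify $V$ with $\{1,\dots,n\}$, in an order chosen in Lemma 3, and put $r=1$. A *trail system* is a digraph together with a partition of its arcs into trails. For a trail system, let $A^+$ consist of the arcs that are not first on their trails, and let $A^-$ consist of those that are not last.

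The *inner vertices* of a subtrail $v_0,\dots,v_l$ are $v_1,\dots,v_{l-1}$. A *$z$-span* is a subtrail whose two ends are smaller than $z$, and whose inner vertices are all at least $z$ and include $z$. Different $z$-spans are arc-disjoint. Let $N_z$ be the number of $z$-spans in the system.

**Lemma 2** *Let $S\subseteq V\setminus\{r\}$ be nonempty and let $z=\min S$. At least $N_z$ arcs of $A^+$ leave $S$, and at least $N_z$ arcs of $A^-$ enter $S$.*

**Proof:** A $z$-span starts outside $S$, visits $S$, and ends outside $S$. So it contains an arc entering $S$ and a later arc leaving $S$. The former is not last on its trail, and the latter is not first. □

To *pinch* a set of arcs is to subdivide each of them and identify all the subdividing vertices into one new vertex. Mader [14] proved that every $K$-arc-connected digraph can be built from a single vertex by two operations: adding an arc (possibly a loop), and pinching $K$ arcs.

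Such a construction can be found backwards in polynomial time. Delete arcs until the digraph is minimally $K$-arc-connected. It then has a vertex with indegree and outdegree $K$ [13]. The arcs at this vertex can be split off one pair at a time while keeping $K$-arc-connectivity among the other vertices [14]. Every choice can be tested by maximum flow computations.

**Lemma 3** *One can order the vertices of $D$ and partition its arcs into trails, in polynomial time, so that $N_z=K$ for every $z\ne r$.*

**Proof:** Number the vertices in order of creation in Mader's construction. Let every added arc start a new trail, and let pinching subdivide the existing trails. When $z$ is created, the $K$ pinched arcs become its $K$ spans. Later steps insert only larger vertices and do not change $N_z$. □

We modify trail systems by the following operations, all of which preserve the total cost.

- To *cut* a trail at an occurrence of a vertex is to divide it there into two trails. To *join* is the reverse.
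- To *detach* a closed subtrail is to make it a separate trail and join the parts before and after it.
- To *bypass* an inner occurrence of a vertex is to replace its two adjacent arcs on the trail by one arc carrying the sum of their costs.

To follow $N_z$, we associate with each trail its *$z$-word*. Read the vertices of the trail in order, write 0 for a vertex smaller than $z$, write 1 for $z$, and omit the larger vertices. If the word has $b$ maximal blocks of zeros, the trail has $\max(b-1,0)$ $z$-spans. Two facts follow from the definitions.

**(F1)** A cut at $y$ lowers $N_z$ by at most 1, and does not lower it if $y<z$. A join never lowers $N_z$. So detaching a closed subtrail from $y$ to $y$ lowers $N_z$ by at most 2, and does not lower it if $y<z$.

**(F2)** Deleting a string of consecutive equal letters from a $z$-word lowers $N_z$ by at most 1.

Simply bypassing all inner vertices of a subtrail would be too harmful to a vertex that occurs on it many times. Instead we *straighten* a subtrail $J$ as follows. For $y=1,\dots,n$ in this order, if $y$ occurs more than once on what remains of $J$, detach the part between its first and last occurrences. Then bypass all remaining inner vertices. This leaves a single arc, or a single vertex if $J$ was closed.

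**Lemma 4** *Straightening a subtrail lowers each $N_z$ by at most 5.*

**Proof:** By (F1), the steps with $y<z$ lose nothing, and the step $y=z$ loses at most 2. After that step, $z$ occurs at most once on the remainder of $J$, so the word of the remainder has the form $0^i10^j$ or $0^i$. On the trail containing it, all later steps together only delete the letters of its inner vertices. This amounts to at most three deletions as in (F2). The newly detached trails contribute nonnegatively. □

**Lemma 5** *Let $I$ be a subtrail of the form $J_1eJ_2$ or $eJe'$, where $e,e'$ are arcs and $J,J_1,J_2$ are subtrails, possibly without arcs. By detaching closed parts of $J,J_1,J_2$ and bypassing vertices, $I$ can be reduced to one arc, or to two arcs meeting at an inner vertex of $I$. The counter $N_z$ drops by at most 17 if $z$ is an inner vertex of $I$, and does not drop otherwise.*

**Proof:** Select an occurrence of the smallest vertex $s$ of $I$, at an end of $I$ if possible. It divides at most one of $J,J_1,J_2$ in two, so there are at most three pieces. Straighten each piece. At most two inner occurrences other than the selected one remain, and we bypass them. By Lemma 4 and (F2), each counter drops by at most $3\cdot5+2=17$.

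On the original trail, the net effect is to delete all inner occurrences of $I$ except possibly the selected one. Suppose $z$ is not an inner vertex of $I$. Then the inner vertices contribute only zeros to the $z$-word. If they contribute any, then $s<z$, and the selected occurrence supplies a zero that survives in the same block. The number of blocks of zeros is unchanged. □

The vertex $s$ was kept because it may end the spans of many vertices outside $I$. The next lemma deals with it.

**Lemma 6** *Let $ps,sq$ be consecutive arcs of a trail. One can either bypass this occurrence of $s$, or rearrange the trail by cuts and joins so that $ps$ becomes a last arc and $sq$ a first arc, in such a way that*

- *$N_s$ drops by at most 1 and no other counter drops;*
- *first arcs remain first and last arcs remain last, a merged arc inheriting this status;*
- *any two other consecutive arcs that meet at a vertex not larger than $s$ remain consecutive.*

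**Proof:** We distinguish three cases.

**Case 1:** On at least one side of the occurrence, the trail has no vertex smaller than $s$. Cut the trail at this occurrence. Fact (F1) handles all $z\ge s$. For $z<s$, no $z$-span passes through the occurrence, since its ends would be smaller vertices on both sides.

In the remaining cases there are vertices smaller than $s$ on both sides. So for every $z>s$, the zero that the occurrence contributes to the $z$-word has a neighbor on each side. Call $z>s$ *critical* if both neighbors are ones.

**Case 2:** No vertex is critical. Bypass $s$. For $z>s$ this deletes a zero adjacent to another zero, which does not change $N_z$. For $z=s$ we use (F2), and for $z<s$ the word is unchanged.

**Case 3:** Some vertex is critical. Let $y$ be the smallest one, and let $Q$ be the closed subtrail between the two occurrences of $y$ that make it critical. Apart from the given occurrence of $s$, all inner vertices of $Q$ are larger than $y$. Detach $Q$, cut it at $s$, and join the two parts at $y$. The new trail runs from $s$ to $s$, starts with $sq$ and ends with $ps$. We check the counters.

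1. If $z>y$, all cuts were made at vertices smaller than $z$, and nothing is lost.
2. If $z=y$, the string $101$ in the old trail becomes $1$, which loses at most one span. The new trail has the word $010$ and supplies one.
3. If $s<z<y$, the old trail loses only the zero of $s$. Since $z$ is not critical, that zero was adjacent to another zero.
4. If $z=s$, one letter is deleted from the old trail. If $z<s$, its word is unchanged.

The vertices smaller than $s$ on the two sides lie outside $Q$. Hence $Q$ contained neither the first nor the last arc of the old trail. Consecutive arcs were separated only at the given occurrence of $s$ and at occurrences of $y>s$. This proves the last two assertions in Case 3, and they are immediate in Cases 1 and 2. □

Next we choose the vertices whose prices will be raised. For a sequence $P$ of vertices and a set $W$, the *$W$-prefix* of $P$ is the part strictly before its first vertex in $W$. It is all of $P$ if $P$ avoids $W$.

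**Lemma 7** *Given $\rho\ge1$ sequences of vertices, one can find in polynomial time a set $W$ with $|W|\le16\rho/g$, and declare at least $7\rho/8$ of the sequences good, so that each vertex lies in the $W$-prefixes of at most $2g$ good sequences.*

**Proof:** Keep only the first occurrence of each vertex in each sequence. This does not change the vertex set of any $W$-prefix. For $v\in P$, let $P_v$ be the part of $P$ up to and including $v$. We claim that some $\alpha\in\mathbb R_{\ge0}^V$ satisfies

$$\alpha(V)\le\rho/g,\qquad \sum_{P\ni v}\max\bigl(0,\,1-\alpha(P_v)\bigr)\le g\quad\text{for each }v\in V. \tag{3}$$

For $\alpha\in[0,1]^V$ put

$$a_v(\alpha)=\sum_{P\ni v}\ \prod_{u\in P_v\setminus\{v\}}(1-\alpha_u).$$

The map with coordinates $\min(1,\max(0,\alpha_v+a_v(\alpha)-g))$ sends the cube continuously into itself. By Brouwer's theorem it has a fixed point $\alpha$. At this point, $\alpha_v>0$ implies $a_v\ge g$, and $\alpha_v<1$ implies $a_v\le g$. The first implication gives

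$$g\,\alpha(V)\le\sum_v\alpha_va_v=\sum_P\Bigl(1-\prod_{u\in P}(1-\alpha_u)\Bigr)\le\rho .$$

Since $\max(0,1-\alpha(P_v))\le\prod_{u\in P_v}(1-\alpha_u)$, the sum in (3) is at most $(1-\alpha_v)a_v$. This is at most $g$ by the second implication, and the claim follows.

With one auxiliary variable for each maximum, (3) is a linear system of polynomial size. We can therefore compute a solution $\alpha$ without finding a fixed point.

Let the *front* of $P$ consist of the vertices $v\in P$ with $\alpha(P_v)<1/2$. By (3), each vertex lies in at most $2g$ fronts. If the front is not all of $P$, then together with the next vertex it forms the *extended front*, which has $\alpha$-weight at least $1/2$.

Start with $W=\emptyset$. Call a sequence *bad* if it has an extended front and this extended front avoids $W$. While more than $\rho/8$ sequences are bad, their extended fronts have total weight greater than $\rho/16$. As $\alpha(V)\le\rho/g$, some vertex lies in more than $g/16$ of them, and we add it to $W$. This happens at most $16\rho/g$ times.

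At the end, declare good all sequences that are not bad. The $W$-prefix of a good sequence is contained in its front. □

Call an arc *open* if it is neither first nor last on its trail and is not anchored. The following main lemma describes one round.

**Lemma 8** *Suppose a trail system of total cost $C$ has $\mu\ge1$ open arcs with respect to prices $\pi$. In polynomial time, using the operations above and raising prices, one can reduce the number of open arcs to at most $7\mu/8$. Each $N_z$ drops by at most $36g$, and $\pi(V)$ grows by at most $128C/g$.*

**Proof:** Mark all first arcs, last arcs and open arcs, and number the marked arcs along each trail. A *gap* is the subtrail between two successive marked arcs. It may be a single vertex, and all its arcs are anchored. Every open arc has a gap on each side.

Put $\theta=4C/\mu$. Call an open arc *cheap* if its cost plus the costs of its two gaps is at most $\theta$. These sums total at most $2C$ over all open arcs, so the number $\mu'$ of cheap arcs is at least $\mu/2$.

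Each cheap arc defines two vertex sequences: its left gap read backwards from its tail, and its right gap read forwards from its head. Apply Lemma 7 to these $2\mu'$ sequences, and raise $\pi_w$ to $\max(\pi_w,\theta)$ for every $w\in W$. The total price grows by at most

$$\theta|W|\le\frac{4C}{\mu}\cdot\frac{32\mu}{g}=\frac{128C}{g}.$$

At most $\mu'/4$ sequences are not good, so at least $3\mu'/4$ cheap arcs have two good sequences. Among these arcs, choose those whose numbers lie in a most frequent residue class modulo 3. At least $\mu'/4\ge\mu/8$ arcs are chosen. For each chosen arc $e$ we define a subtrail $I_e$.

*Type 1:* Both sequences of $e$ meet $W$. Extend $e$ in each direction to the first vertex of $W$ in the corresponding sequence. Then $I_e$ has both ends in $W$ and costs at most $\theta$.

*Type 2:* Some sequence of $e$ avoids $W$. Let $I_e$ consist of $e$, the corresponding gap, and the marked arc $e'$ at the other end of that gap.

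By the choice modulo 3, these subtrails are arc-disjoint. Every inner vertex of $I_e$ lies in the $W$-prefix of a good sequence of $e$. Hence each vertex is an inner vertex of at most $2g$ of the subtrails.

Apply Lemma 5 to every $I_e$. Then apply Lemma 6 to each subtrail that was reduced to two arcs, in nonincreasing order of the middle vertex. By the last assertion of Lemma 6, every pair is still consecutive when its turn comes. Each $I_e$ lowers only the counters of its inner vertices, by at most $17+1$. So every counter drops by at most $36g$.

It remains to count the open arcs. No unmerged arc becomes open, because prices only rise and first and last arcs keep their status. (In Lemma 5 we detach only parts of gaps.) If Lemma 6 rearranges a pair, then neither of its arcs is open, and the open arc $e$ is eliminated. Otherwise $I_e$ ends up as a single arc:

- For Type 1, this arc has both ends in $W$ and costs at most $\theta$, so it is anchored.
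- For Type 2, it replaces both $e$ and $e'$. It can be open only if $e'$ was open at the start of the round, since otherwise it is a first or last arc.

In every case, each chosen arc lowers the count by at least one. □

To finish the proof of Theorem 2, start from the trail system of Lemma 3 with $\pi=0$, and apply Lemma 8 until no open arc remains. Since $m(7/8)^R<1$, there are at most $R$ rounds. The final digraph $H$ is a shortcut of $D$, all its shared arcs are anchored, and $\pi(V)\le128RC/g$. Finally, $N_z\ge K-36gR$ for all $z\ne r$, so Lemma 2 gives the bounds on the cuts. □

## 4 The Approximation Algorithm via Shortcutting

We now scale a fractional solution to a highly connected digraph, shortcut it by Theorem 2, and round by Algorithm 1. Set

$$K=4n^2,\qquad R=6\lceil\log_2(16n^3)\rceil,\qquad q=\lfloor\sqrt k\rfloor,\qquad \eta=R/q .$$

**Algorithm 2** *Shortcut and Round*

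1. *If $\eta>1/144$, return $k$ copies each of a minimum cost in-arborescence and a minimum cost out-arborescence with a common root.*
2. *Find an optimal basic solution $x$ of the cut relaxation with demand 1. If $k\ge n^2$, return $\lceil kx\rceil$.*
3. *Let $D$ contain $\lceil Kx_e\rceil$ copies of each arc $e$. Apply Theorem 2 to $D$ with $g=2K/q$.*
4. *Run Algorithm 1 on the resulting digraph $H$ with demand $k$.*
5. *Replace every purchased copy of an arc of $H$ by a copy of the walk in $G$ that it represents.*

**Theorem 3** *For arbitrary nonnegative costs, Algorithm 2 runs in deterministic polynomial time and returns a solution of (1) of cost at most*

$$(1+401\eta)L=\left(1+O\!\left(\frac{\log n}{\sqrt k}\right)\right)L .$$

**Proof:** Let $\lambda=L/k$, the optimum of the relaxation with demand 1. By Frank's theorem, each arborescence in Step 1 costs at most $\lambda$. If the algorithm stops there, its cost is at most $2L\le(1+401\eta)L$. From now on assume $\eta\le1/144$.

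By Lemma 1 with $W=V$, the support of $x$ has at most $4n$ arcs. Each of them lies in a tight cut, because $x$ is basic, and so has $x_e\le1$. By complementary slackness, its cost is a sum of variables of an optimal dual solution. These variables are nonnegative and total $\lambda$, so $c_e\le\lambda$.

If $k\ge n^2$, the vector $\lceil kx\rceil$ is feasible and costs at most

$$(k+4n)\lambda\le(1+4/\sqrt k)L\le(1+401\eta)L.$$

Now let $k<n^2$. The digraph $D$ is $K$-arc-connected and has $m\le4nK=16n^3$ arcs, so $R>8\ln m$. Its cost $C$ is at most $(K+4n)\lambda$. Since $R\ge42$ and $q<n$, we get

$$\frac{kC}{K}\le\Bigl(1+\frac1n\Bigr)L\le\Bigl(1+\frac{\eta}{42}\Bigr)L. \tag{4}$$

We have $K-36gR=(1-72\eta)K$. By Theorem 2, giving every arc of $H$ the value $k/((1-72\eta)K)$ is feasible for (2). As $72\eta\le1/2$, the optimum of (2) is at most $(1+144\eta)kC/K$. The prices satisfy

$$4\pi(V)\le\frac{512RC}{g}=\frac{256\,\eta\,q^2C}{K}\le256\,\eta\,\frac{kC}{K}.$$

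By Theorem 1 and (4), Step 4 costs at most

$$(1+400\eta)\Bigl(1+\frac{\eta}{42}\Bigr)L\le(1+401\eta)L .$$

Step 5 preserves the cost. It also preserves feasibility, because the walk that replaces an arc leaving $S$ must itself leave $S$. The digraphs involved have polynomial size, and Theorem 2 uses $O(\log n)$ rounds, so the running time is polynomial. □

The loss can also be moved from the cost to the connectivity.

**Corollary 1** *In polynomial time one can find a multiset of arcs of cost at most $L$ whose arc-connectivity is at least $k-O(\sqrt k\log n)$.*

**Proof:** By Theorem 3 there is an absolute constant $\beta$ such that any demand $k'\ge1$ can be met at cost at most $(k'+\beta\sqrt{k'}\log n)L/k$. Take $k'=k-\lceil\beta\sqrt k\log n\rceil$, or return the empty multiset if this number is not positive. □

## 5 Concluding remarks

We have not tried to optimize the constants. The factor $\log n$ in Theorem 3 is the number of rounds in Section 3. The factor $1/\sqrt k$ comes from balancing the connectivity lost in a round against the prices raised in it. It is natural to ask whether the undirected bound $1+O(1/k)$ of [6] also holds for digraphs.

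Our argument does not improve the factor 2 of [15] in its full generality. Step 5 of Algorithm 2 may use an arc many times, so upper bounds on the variables are not respected. Lemma 3 also depends on Mader's construction, for which we know no analogue for an arbitrary crossing supermodular function. Removing either restriction would be of interest.
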